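# Compressive Mirror Descent: Minimax Regret under a Query Budget for Every Domain and Every Gradient Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive sensing reduces the number of function evaluations needed in online convex optimization when gradients are sparse. We determine the value of any symmetric constraint on the gradients. Suppose the gradients lie in a symmetric compact set $\mathcal G\subset\mathbb R^d$, the controls lie in a convex body $\mathcal K$, and the controller may make $kT$ queries over $T$ rounds. If a query compares the difference of two function values with a threshold, the minimax regret for large $T$ is $\Theta(\Gamma_k\sqrt T)$, with universal constants. Here $\Gamma_k^2$ is the value of a convex program involving Gaussian widths of $\mathcal G$. On the unit ball it equals $(L^2+w^2/k)/2$, where $L$ is the radius of $\mathcal G$ and $w$ is its Gaussian width. Arbitrary yes/no questions about the cost function are no more useful than these comparisons. For convex $\mathcal G$, exact function values improve the regret by at most a factor $O(\sqrt{\log d})$. The algorithm is mirror descent driven by an exactly unbiased compressive gradient estimator. We also show that a limit on the queries in each single round can increase the regret by a factor polynomial in $d$.

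## 1 Introduction

In zeroth-order online convex optimization (OCO), a controller picks a $d$-dimensional control in each round and learns about that round's cost function only by probing it. Without structure, order $d$ probes per round are needed to match a controller that sees gradients (Duchi et al., 2015). Carleton et al. (2025) showed that far fewer suffice for smooth costs with $s$-sparse gradients. Their CONGO framework recovers each gradient by compressive sensing and has $O(\sqrt T)$ regret with $O(s\log(d/s)+\log T)$ evaluations per round.

That result treats one kind of structure, one geometry and one budget, and it has no matching lower bound. The question behind it is broader: given the constraint set and what is known about the gradients, what regret does a given number of queries buy? Recovery guarantees alone do not answer this. An inexact reconstruction is generally biased, and the bias is paid for in every round.

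**Related Work on Structured Gradient Estimation:** Borkar et al. (2018), Cai et al. (2022a) and Qiu and Tong (2024) apply sparse recovery to a fixed objective. Cai et al. (2022b) do so from comparisons, and Allen et al. (2026) treat low-rank gradients. Lower bounds for few evaluations or few bits per round are known for $\ell_p$ balls (Duchi et al., 2015; Acharya et al., 2021; Janz et al., 2025). With full gradients, mirror descent is near-optimal in every geometry (Srebro et al., 2011). We know of no such theorem under a query budget. Appendix A gives further references and the origins of our tools.

**Our Contributions – Compressive Mirror Descent:**

1. We construct an unbiased compressive estimator for any symmetric convex set. It uses $O(1)$ threshold measurements in expectation and has second moment $O(w^2)$ (Lemma 1).
2. We determine the leading $\sqrt T$ term of the minimax regret, up to universal constants, for every domain, every symmetric gradient set and every comparison budget (Theorem 1).
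3. In Euclidean geometry we prove regret $O(\sqrt{T(L^2+w^2/k)})$ at every horizon, without smoothness. On the ball, the matching lower bound needs only an oblivious adversary (Theorem 2).
4. If every round is limited to $k$ evaluations, $w^2/k$ must in general be replaced by $w^2d/k^2$, up to logarithms (Theorem 3).

## 2 Problem formulation

*System model and sequence of events:* In round $t$ the controller chooses $x_t\in\mathcal K$. An adversary, who has seen all controls and queries so far, then chooses $f_t$. The controller pays $f_t(x_t)$ and may query $f_t$. It may make at most $kT$ queries in total, where $k>0$ is any real number.

*Queries:* We consider three kinds.

- A **comparison** $(y,y',\tau)$, with $y,y'\in\mathcal K$, reveals whether $f_t(y)-f_t(y')\ge\tau$.
- A **binary** query is any yes/no question about $f_t$.
- A **value** query $y\in\mathcal K$ reveals $f_t(y)$. Value queries are *batched* if, as in CONGO, the points of a round are chosen before any of its answers arrive.

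One binary query, or two value queries, can simulate a comparison.

**Assumption 1 (Constraint Set Properties).** $\mathcal K\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$.

**Assumption 2 (Function Properties).** $\mathcal G=-\mathcal G$ is a known compact set that spans $\mathbb R^d$. Each $f_t$ is convex and continuous on $\mathcal K$, and $\nabla f_t(x)\in\mathcal G$ at every interior point where the gradient exists.

The Gaussian width of a compact set $S$ is $w(S)=\mathbb E\max_{v\in S}\langle v,Z\rangle$, where $Z\sim\mathcal N(0,I)$. We write $w=w(\mathcal G)$ and $L=\max_{g\in\mathcal G}\|g\|$. Unmarked norms are Euclidean, and $c,C>0$ denote universal constants.

*Performance metric:* We use the quantity bounded in the proofs of Carleton et al. (2025).

**Definition 1 (Regret).** The regret of an algorithm is
$$R(T)=\sup_{\text{adversary}}\ \max_{x\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big).$$
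The minimax regret $R^*(T)$ is its infimum over algorithms that respect the budget.

**Definition 2 (Complexity).** For a matrix $A\succ0$ let
$$V_k(A)=\max_{g\in\mathcal G}g^\top A^{-1}g+\frac{w(A^{-1/2}\mathcal G)^2}{k}.$$
A function $\Psi$ that is $C^2$ near $\mathcal K$ is *admissible* if $\nabla^2\Psi\succ0$ and $V_k(\nabla^2\Psi)\le1$ on $\mathcal K$. With $\operatorname{osc}\Psi=\max_{\mathcal K}\Psi-\min_{\mathcal K}\Psi$, set
$$\Gamma_k^2=\inf\{\operatorname{osc}\Psi:\ \Psi\text{ admissible}\}.$$

## 3 Motivating example

Carleton et al. (2025) are motivated by resource allocation in queueing networks. Consider an open Jackson network with external arrival rate $\gamma$, in which queue $i$ has throughput $\lambda_i$ and service rate $x_i$. The mean end-to-end latency is
$$f(x)=\frac1\gamma\sum_{i=1}^d\frac{\lambda_i}{x_i-\lambda_i}.$$
Every queue that carries traffic has a nonzero partial derivative, so exact sparsity usually fails.

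Suppose, however, that a job visits at most $H$ queues on average and that $x_i-\lambda_i\ge\varepsilon$ on $\mathcal K$. Then $\sum_i\lambda_i\le H\gamma$, so $\|\nabla f\|_1\le H/\varepsilon^2$. Taking this $\ell_1$ ball as $\mathcal G$ gives $w^2\le2L^2\ln(2d)$. By Theorem 2, an average of $\ln(2d)$ comparisons per round gives regret $O(DH\varepsilon^{-2}\sqrt T)$, for any sequence of such workloads.

## 4 Framework and algorithm

We first estimate an unknown vector $g$ in a known symmetric compact convex set $\mathcal C$, using questions of the form "$\langle a,g\rangle\ge\tau$?".

**(i) Measurement Procedure:** Given a guess $v$ and a spacing $\Delta$, draw independent $a\sim\mathcal N(0,I)$ and $U\sim\mathrm{Unif}[0,1)$. A *rounded measurement* is
$$y=\Delta q,\qquad q=\lfloor\langle a,g-v\rangle/\Delta+U\rfloor .$$
Searching outward from zero finds $q$ with at most $2+|q|$ questions. Given $a$, the variable $y$ has mean $\langle a,g-v\rangle$ and variance at most $\Delta^2/4$, and $|q|$ has mean $|\langle a,g-v\rangle|/\Delta$.

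**(ii) Gradient Recovery:** The procedure $\mathrm{Refine}(v,\lambda)$ takes four pilot measurements with spacing $1/\lambda$ and sets $n=4+\sum_{i\le4}q_i^2$. It then takes $n$ fresh measurements with spacing $\sqrt n/\lambda$ and returns the Euclidean projection
$$\Pi_{\mathcal C}\Big(v+\frac1n\sum_{i=1}^ny_ia_i\Big).$$
The output behaves like $\Pi_{\mathcal C}(g+Z/\lambda)$. The quality of $v$ affects the cost of the call, but not its error bound.

**(iii) Bias Removal:** Let $\lambda_j=2^j/w(\mathcal C)$, $v_{-1}=0$ and $v_j=\mathrm{Refine}(v_{j-1},\lambda_j)$. Draw $J\ge0$ with $\mathbb P(J=j)=2^{-j-1}$, compute $v_0,\dots,v_J$, and output
$$\mathrm{Est}(\mathcal C)=2^{J+1}(v_J-v_{J-1}).$$

**Lemma 1.** *For every $g\in\mathcal C$, the estimator $\hat g=\mathrm{Est}(\mathcal C)$ asks at most $900$ questions in expectation, and*
$$\mathbb E\hat g=g,\qquad \mathbb E\|\hat g\|^2\le400\,w(\mathcal C)^2,\qquad \mathbb E\|\hat g\|^{5/2}\le Cd\,w(\mathcal C)^{5/2}.$$

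**(iv) Update Step:** We run the estimator in the local metric of an admissible $\Psi$ and take a mirror descent step with its Bregman divergence $B_\Psi$. Fix a cube $Q$ in the interior of $\mathcal K$ and a small $\delta>0$.

**Algorithm 1 (Compressive Mirror Descent).** Run phases $p=1,2,\dots$, each started from $\arg\min_{\mathcal K}\Psi$. Phase $p$ has an allowance of $2^{-p}kT$ queries and the parameters
$$\kappa_p=\frac{k}{900\cdot4^p},\qquad \nu_p=(600\cdot2^p)^2,\qquad \eta_p=\sqrt{\frac{\operatorname{osc}\Psi}{T\nu_p}}.$$
In round $t$ of phase $p$:

1. Play $x_t$. Draw $\tilde x_t$ uniformly from $Q_t=(1-1/T)x_t+Q/T$. The target is $g_t=\nabla f_t(\tilde x_t)$.
2. Set $A_t=\nabla^2\Psi(x_t)$ and $\mathcal C_t=A_t^{-1/2}\operatorname{conv}\mathcal G$.
3. Run a $\mathrm{Poisson}(\kappa_p)$ number of independent copies of $\mathrm{Est}(\mathcal C_t)$ on $A_t^{-1/2}g_t$. Answer each question by a comparison, using $\big(f_t(\tilde x_t+\delta A_t^{-1/2}a)-f_t(\tilde x_t)\big)/\delta$ in place of $\langle a,A_t^{-1/2}g_t\rangle$. If the query point is outside $\mathcal K$, set $q=0$ instead.
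4. Let $\hat g_t$ be $A_t^{1/2}/\kappa_p$ times the sum of the outputs. Set $x_{t+1}=\arg\min_{x\in\mathcal K}\{\eta_p\langle\hat g_t,x\rangle+B_\Psi(x,x_t)\}$.

If a query would exceed the allowance, abandon the estimate and start the next phase in the next round. The total number of queries is therefore at most $kT$ on every run.

## 5 Theoretical results

All proofs are in Appendix B. In the lower bounds, $\ell=1$ for comparison, binary and batched value queries, and $\ell=\ln(5d)$ for unrestricted value queries. The lower bounds for both kinds of value queries assume that $\mathcal G$ is convex.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $k>0$.*

*(a) With comparisons, Algorithm 1 with any admissible $\Psi$ and small enough $\delta=\delta(T)$ satisfies $\limsup_{T\to\infty}R(T)/\sqrt T\le C\sqrt{\operatorname{osc}\Psi}$.*

*(b) For all sufficiently large $T$, every algorithm satisfies $R(T)\ge\Gamma_{\ell k}\sqrt T/56$, even on linear costs.*

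*Consequently, for comparison queries and for binary queries, and for all sufficiently large $T$,*
$$c\,\Gamma_k\sqrt T\le R^*(T)\le C\,\Gamma_k\sqrt T .$$

Rescaling $\Psi$ shows that $\Gamma_{ak}\ge\Gamma_k/\sqrt a$ for $a\ge1$. So for value queries and convex $\mathcal G$, the theorem determines $R^*(T)$ within a factor $O(\sqrt{\ln(5d)})$.

The next lemma shows that Definition 2 is a convex program. The lower bound comes from dualizing it.

**Lemma 2.** *For every compact set $\mathcal G$, the function $V_k$ is convex and nonincreasing on positive definite matrices, and $V_k(aA)=V_k(A)/a$ for $a>0$.*

In Euclidean geometry both bounds hold at explicit horizons.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) For every $T$ and $k$, Algorithm 1 with $\Psi(x)=\frac12V_k(I)\|x-x_1\|^2$, where $x_1\in\mathcal K$, and small enough $\delta$ satisfies*
$$R(T)\le CD\sqrt{T\,(L^2+w^2/k)} .$$

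*(b) If $\mathcal K$ is the unit ball and $kT\ge d^3$, every algorithm has regret at least $c\sqrt{T(L^2+w^2/(\ell k))}$ against an oblivious adversary with linear costs.*

Algorithm 1 occasionally spends many queries in one round. In general this cannot be avoided.

**Theorem 3.** *Suppose that at most $k\ge3$ value queries are allowed in each round.*

*(a) Under Assumptions 1 and 2, a batched algorithm has $R(T)\le CD\sqrt{T(L^2+w^2d/k^2)}$.*

*(b) For every $d\ge2$ there is a symmetric polytope $\mathcal G$ with $L=1$ and $w^2\le Ck\ln^2d$ for which, on the unit ball and for $kT\ge d^3$, every algorithm has $R(T)\ge c\sqrt{Td/(k\ln d)}$.*

For the polytope in (b), the same $kT$ queries give regret $O(\sqrt T\ln d)$ if they may be spread unevenly over the rounds.

## 6 Benefits of structure

On the unit ball, $\Gamma_k^2=V_k(I)/2=(L^2+w^2/k)/2$. The function $\frac12V_k(I)\|x\|^2$ gives the upper bound. For the lower bound, let $\Psi$ be admissible and $0<a<V_k(I)$. At an interior maximum of $\Psi-a\|x\|^2/2$ we would have $\nabla^2\Psi\preceq aI$, and hence $V_k(\nabla^2\Psi)>1$. So the maximum is on the sphere, and $\operatorname{osc}\Psi\ge a/2$.

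Thus the average number of comparisons needed to match full-gradient regret on the ball is $\Theta(w^2/L^2)$. Standard width estimates give the following values.

| Gradients of norm at most $L$ | $w^2/L^2$ |
|---|---|
| No structure | $\Theta(d)$ |
| $s$-sparse, or only $\lVert g\rVert_1\le\sqrt s\,L$ | $\Theta(s\log(ed/s))$ |
| $n\times n$ of rank $r$, or only nuclear norm at most $\sqrt r\,L$ | $\Theta(rn)$ |
| In the convex hull of $n$ arbitrary vectors and their negatives | $O(\log 2n)$ |

The second row extends the guarantee of CONGO to nonsmooth costs and approximately sparse gradients. It removes the $\log T$ term and uses one bit per query, with queries counted on average. Theorem 2(b) shows that no batched method can improve this order on the approximately sparse class.

The geometry of $\mathcal K$ can give further savings. Let $\mathcal K=\{x\ge0:\sum_ix_i\le1\}$ describe a shared resource, and let the gradients be $s$-sparse with entries in $[-1,1]$. Put $y_i=x_i+1/d$ and $\Psi=a\sum_iy_i\ln y_i$. Its Hessian $A$ satisfies $g^\top A^{-1}g\le2/a$ and $w(A^{-1/2}\mathcal G)^2\le s\operatorname{tr}A^{-1}\le2s/a$. Taking $a=2(1+s/k)$ gives $\Gamma_k^2\le4(1+s/k)\ln(2d)$. The Euclidean bound is of order $s+s^2\log(ed/s)/k$.

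## 7 Conclusion and limitations

Under a query budget, structure in the gradients matters through Gaussian widths taken in the local metric of a regularizer. Unbiased compressive sensing combined with mirror descent attains the resulting rate on every domain.

**Limitations:** Theorem 1 is asymptotic in $T$, and its lower bound uses an adversary that sees past queries. We prove an oblivious lower bound only on the ball. A gap of order $\sqrt{\log d}$ remains for exact values. Queries are noiseless and $\mathcal G$ must be known. Each round needs only projections, a width and a mirror step, but we give no efficient method for finding the best $\Psi$.

## A Related works

***Compressive Sensing:*** Gaussian width is the standard measure of sample complexity in structured recovery (Chandrasekaran et al., 2012). Projecting a linear estimate onto the model set follows Plan et al. (2017), and adaptive thresholds follow Baraniuk et al. (2017). Inequality (1) below is a dyadic form of the identity between width and integrated projection error of Pathak and Zhivotovskiy (2026); see also Zadik (2026). Here that sum controls both the cost and the variance of an unbiased estimator.

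***Bias Removal:*** The random level is the multilevel device of Rhee and Glynn (2015). Asi et al. (2021) use it in optimization. Zukerman et al. (2025) use it to compress a gradient that is already known. Taking finite differences of a nonsmooth convex function at a random point follows Lee et al. (2018).

***Lower Bounds:*** Bounding the conditional mean of a sub-Gaussian score by the length of a message follows Barnes et al. (2020), and Acharya et al. (2021) use Assouad's method for adaptive protocols. Superposing signals at geometric scales is an idea of Do Ba et al. (2010). Our general adversary uses the splitting technique of Aumann and Maschler (1995). De Meyer (1996) related the $\sqrt T$ term of certain such games to a partial differential equation. Lattimore and György (2021) relate mirror descent to Bayesian upper bounds under partial feedback.

## B Proofs

### B.1 Proof of Lemma 1

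In this subsection $w=w(\mathcal C)$. Symmetry gives $w\ge\mathbb E|\langle v,Z\rangle|$, so $\|v\|^2\le\pi w^2/2$ for all $v\in\mathcal C$.

**Projection errors.** For $z\in\mathbb R^d$, the vector $p_\lambda=\Pi_{\mathcal C}(g+z/\lambda)-g$ maximizes $\langle z,p\rangle-\lambda\|p\|^2/2$ over $\mathcal C-g$. Call the maximum $F(\lambda)\ge0$, and let $\rho(\lambda)=\mathbb E\|p_\lambda\|^2$ for $z=Z$.

Using $p_\lambda$ as a candidate at $\lambda/2$ gives $F(\lambda/2)\ge F(\lambda)+\lambda\|p_\lambda\|^2/4$. We telescope and use $\mathbb EF(\lambda_0/2)\le w$ to get
$$\sum_{j\ge0}\lambda_j\rho(\lambda_j)\le4w.\tag{1}$$

Adding the optimality conditions at $\lambda$ and $\lambda'$ gives $\langle\lambda p_\lambda-\lambda'p_{\lambda'},p_\lambda-p_{\lambda'}\rangle\le0$. By Cauchy–Schwarz,
$$(\lambda\|p_\lambda\|-\lambda'\|p_{\lambda'}\|)(\|p_\lambda\|-\|p_{\lambda'}\|)\le0.$$
The two factors cannot both be negative, so
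$$\|p_{\lambda'}\|\le\max(1,\lambda/\lambda')\,\|p_\lambda\|.\tag{2}$$

**One call of Refine.** Write $g-v=re$, with $r\ge0$ and $\|e\|=1$. The pilot measurements satisfy $\lambda r|\langle a_i,e\rangle|\le|q_i|+1$. Hence $2n\ge\lambda^2r^2\chi^2_4$ for a chi-squared variable $\chi_4^2$. Since $\mathbb E[1/\chi_4^2]=1/2$,
$$\mathbb E[r^2/n]\le\lambda^{-2},\qquad\mathbb En\le5+4\lambda^2r^2.$$
The expected number of questions is at most
$$8+4\lambda r+\mathbb E[2n+\lambda r\sqrt n]\le23+13\lambda^2r^2.\tag{3}$$

For the $n$ main measurements write $a_i=\xi_ie+a_i^\perp$. Given $n$, the vectors $a_i^\perp$ are independent of all pairs $(\xi_i,y_i)$. So $\frac1n\sum y_ia_i^\perp=\sigma Z^\perp$, where $\sigma^2=n^{-2}\sum y_i^2$ and $Z^\perp$ is an independent standard Gaussian vector in $e^\perp$. With a further independent $\xi_0\sim\mathcal N(0,1)$ and $Z=Z^\perp+\xi_0e$,
$$v+\frac1n\sum y_ia_i=g+\sigma Z+\beta e,\qquad\beta=\frac1n\sum y_i\xi_i-r-\sigma\xi_0.$$

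Given $n$, we have $\mathbb Ey_i^2\le r^2+\Delta^2/4$, and $y_i\xi_i$ has mean $r$ and variance at most $2r^2+\Delta^2/4$. As $\Delta^2=n/\lambda^2$, it follows that $\mathbb E\sigma^2\le\frac54\lambda^{-2}$ and $\mathbb E\beta^2\le\frac72\lambda^{-2}$. The projection is nonexpansive, so by (2) the output $v^+$ satisfies
$$\mathbb E\|v^+-g\|^2\le2(1+\lambda^2\mathbb E\sigma^2)\rho(\lambda)+2\mathbb E\beta^2\le\tfrac92\rho(\lambda)+7\lambda^{-2}.\tag{4}$$

**The random level.** Let $e_j=\mathbb E\|v_j-g\|^2$. By (1) and (4),
$$S:=\sum_{j\ge0}2^je_j\le18w^2+14w^2=32w^2,$$
and $e_{-1}\le\pi w^2/2$. Therefore
$$\mathbb E\|\hat g\|^2\le\sum_{j\ge0}2^{j+2}(e_j+e_{j-1})=12S+4e_{-1}\le400w^2.$$
The mean telescopes to $\lim_j\mathbb Ev_j=g$. Level $j$ is computed with probability $2^{-j}$, so by (3) the expected cost is at most
$$46+13(e_{-1}+2S)/w^2\le900.$$

Finally, $\rho(\lambda)\le d/\lambda^2$ gives $e_j\le Cd\,4^{-j}w^2$, and $\|v_j-v_{j-1}\|\le Cw$ always. Thus $\mathbb E\|\hat g\|^{5/2}\le Cd\,w^{5/2}\sum_j2^{3j/2}4^{-j}$, and the series converges. ∎

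### B.2 Proofs of Theorems 1(a) and 2(a)

**The ideal run.** First suppose that all questions are answered from exact inner products with $g_t$. The function $f_t$ is $L$-Lipschitz, and almost surely $g_t$ exists and lies in $\mathcal G$. For fixed $x\in\mathcal K$,
$$f_t(x_t)-f_t(x)\le\langle g_t,x_t-x\rangle+2LD/T.$$

For the analysis, complete any abandoned estimate. Write $\|u\|_t^2=u^\top A_t^{-1}u$, and condition on the past and on $g_t$. Lemma 1, the compound Poisson formulas and admissibility give, in phase $p$,
$$\mathbb E\hat g_t=g_t,\qquad\mathbb E\|\hat g_t\|_t^2\le\|g_t\|_t^2+400\,w(\mathcal C_t)^2/\kappa_p\le\nu_p.$$

Once phase $p$ is reached, its expected demand for queries is at most $900\kappa_pT=4^{-p}kT$. By Markov's inequality it exceeds its allowance with probability at most $2^{-p}$. So phase $p$ is reached with probability at most $2^{-p(p-1)/2}$.

The phase of a round is determined before the round begins. We may therefore replace $g_t$ by $\hat g_t$ in the expected sum over a phase. The standard mirror descent inequality gives
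$$\sum_{t\in\text{phase }p}\langle\hat g_t,x_t-x\rangle\le\frac{\operatorname{osc}\Psi}{\eta_p}+\sum_{t\in\text{phase }p}s_t,$$
where $s_t=\max_{y\in\mathcal K}\{\langle\hat g_t,x_t-y\rangle-B_\Psi(y,x_t)/\eta_p\}$.

Choose $c_\Psi\in(0,1]$ with $\nabla^2\Psi(y)\succeq c_\Psi\nabla^2\Psi(y')$ for all $y,y'\in\mathcal K$. Then $s_t\le\eta_p\|\hat g_t\|_t^2/(2c_\Psi)$. If it is reached, phase $p$ contributes at most
$$\Big(1+\frac1{2c_\Psi}\Big)\sqrt{T\nu_p\operatorname{osc}\Psi}.\tag{5}$$
The series $\sum_p2^{-p(p-1)/2}\sqrt{\nu_p}$ converges. The quadratic in Theorem 2(a) is admissible, with $c_\Psi=1$ and $\operatorname{osc}\Psi\le V_k(I)D^2/2$. This proves that theorem for the ideal run.

For general $\Psi$, the maximizer in $s_t$ lies within distance $O_\Psi(\eta_p\|\hat g_t\|_t)$ of $x_t$. The Hessian is uniformly continuous. So there is $r_\Psi>0$ such that, whenever $\eta_p\|\hat g_t\|_t\le r_\Psi$, the Hessian is at least $A_t/2$ on the segment to the maximizer. In that case $s_t\le\eta_p\|\hat g_t\|_t^2$. Thus
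$$\mathbb Es_t\le\eta_p\nu_p+\frac{\eta_p}{2c_\Psi}\sqrt{\frac{\eta_p}{r_\Psi}}\ \mathbb E\|\hat g_t\|_t^{5/2}.$$
Since $w(\mathcal C_t)^2\le k$, Lemma 1 bounds the last moment in terms of $d$, $k$ and $p$ alone. For each fixed $p$, the prefactor in (5) can therefore be replaced by $2+o(1)$ as $T\to\infty$. Dominated convergence over $p$, using (5), gives Theorem 1(a) for the ideal run.

**Finite differences.** Couple the real and ideal runs by using the same random variables. Extend $f_t$ to an $L$-Lipschitz convex function on $\mathbb R^d$. For a direction $u=A_t^{-1/2}a$, convexity gives
$$0\le\mathrm{err}:=\frac{f_t(\tilde x_t+\delta u)-f_t(\tilde x_t)}\delta-\langle g_t,u\rangle\le\langle\nabla f_t(\tilde x_t+\delta u)-\nabla f_t(\tilde x_t),u\rangle.$$
Let $Q$ have side $a_0$. Given $u$, the laws of $\tilde x_t$ and $\tilde x_t+\delta u$ are within total variation distance $\delta T\|u\|_1/a_0$. This bounds the probability of leaving $Q_t$, and it gives
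$$\mathbb E[\mathrm{err}\mid u]\le2L\delta T\|u\|\|u\|_1/a_0.$$

Because $U$ is uniform, a rounded measurement differs between the two runs with conditional probability at most $\mathrm{err}/\Delta$. A round of the ideal run starts at most $kT+1$ measurements, and their directions can be drawn in advance, independently of $\tilde x_t$.

Let $J_*\ge0$ be the least integer with $2^{J_*}\ge kT^2$. The expected number of calls to Est is at most $kT$, so with probability at least $1-1/(2T)$ no level exceeds $J_*$. Up to that level, $\Delta\ge2^{-J_*}\min_{x\in\mathcal K}w(\nabla^2\Psi(x)^{-1/2}\mathcal G)>0$.

A union bound shows that the runs differ with probability at most $1/T$, for a $\delta$ that is inverse polynomial in $T$. This adds at most $2LD$ to the regret. ∎

### B.3 What one round of queries reveals

Apply a deterministic one-round query strategy to a linear function with random gradient $g$. Let $Y$ be the answers and $N$ the number of queries.

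**Lemma 3.** *Let $\Lambda\in\mathbb R^{d\times n}$, and let $\xi$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. For each query model there is a centered random $g\in\mathcal G$, defined jointly with $\xi$, such that*
$$\mathbb E\langle g,\Lambda\xi\rangle\ge w(\Lambda^\top\mathcal G)/4,$$
*and every strategy satisfies $\mathbb E\|\mathbb E[\xi\mid Y]\|^2\le2\ell\,\mathbb EN$.*

*Proof.* The even moments of $\langle u,\xi\rangle$ are at most the Gaussian ones, so $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$. The Donsker–Varadhan inequality then gives $\mathbb E\|\mathbb E[\xi\mid Y]\|^2\le2I(\xi;Y)$. It suffices to arrange $I(\xi;Y)\le\ell\,\mathbb EN$.

Let $\phi(\xi)$ be an odd measurable maximizer of $\langle\cdot,\Lambda\xi\rangle$ over $\mathcal G$. Since $\mathbb E\|Z\|\le\sqrt n$, we have $\mathbb E\langle\phi(\xi),\Lambda\xi\rangle\ge w(\Lambda^\top\mathcal G)$.

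*Comparison and binary queries.* Take $g=\phi(\xi)$. The possible answer strings are prefix-free, so the entropy of $Y$ is at most $\ln2\cdot\mathbb EN$.

*Batched value queries.* Take independent copies $\xi_1=\xi,\xi_2,\dots$ and independent $\omega_j$ uniform on $\mathcal G$. Set
$$X_j=\frac{\phi(\xi_j)+\omega_j}2,\qquad g=\sum_{j\ge1}2^{-j}X_j\in\mathcal G.$$
Then $g=(X_1+g')/2$, where $g'$ has the law of $g$ and is independent of $(\xi,X_1)$. After deleting redundant queries, $Y=\mathbf Mg$ for a fixed matrix $\mathbf M$ of full row rank. This vector has bounded density and bounded support, so its differential entropy $h$ is finite. Hence
$$I(\xi;Y)\le I(X_1;Y)=h(\mathbf Mg)-h(\mathbf Mg'/2)\le N\ln2.$$

*Unrestricted value queries.* By John's theorem there is a matrix $\mathbf E$ with $\mathbf EB_2^d\subset\mathcal G\subset\sqrt d\,\mathbf EB_2^d$, where $B_2^d$ is the unit ball. Let $\omega\sim\mathcal N(0,I/(2d))$ be conditioned on $\|\omega\|\le1$, an event of probability at least $1/2$. Take $g=(\phi(\xi)+\mathbf E\omega)/2$.

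Each query is a linear functional of $\mathbf E^{-1}\phi(\xi)+\omega$, a vector of norm at most $2\sqrt d$. By Gram–Schmidt we may assume that successive functionals are orthonormal. Without the conditioning on $\omega$, each answer would be Gaussian given $\xi$ and the earlier answers, with density at most $\sqrt{d/\pi}$.

Let $\mathbb Q$ be the law of $Y$ when the strategy is fed independent uniform answers from $[-2\sqrt d,2\sqrt d]$. Unless the strategy makes no query, in which case there is nothing to prove,
$$\frac{d\mathbb P_{Y\mid\xi}}{d\mathbb Q}\le2\Big(\frac{4d}{\sqrt\pi}\Big)^N\le(5d)^N.\tag{6}$$
So $I(\xi;Y)\le\mathbb E\,\mathrm{KL}(\mathbb P_{Y\mid\xi}\,\|\,\mathbb Q)\le\ln(5d)\,\mathbb EN$. ∎

### B.4 Proofs of Lemma 2 and Theorem 1(b)

**Proof of Lemma 2.** The scaling is immediate, and $g^\top A^{-1}g$ is convex and nonincreasing in $A$. Let $H$ range over the matrices $\mathbb E[\phi(Z)Z^\top]$ with $\phi$ measurable and $\mathcal G$-valued. This family is invariant under right multiplication by orthogonal matrices, so
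$$w(A^{-1/2}\mathcal G)=\sup_H\operatorname{tr}(A^{-1/2}H)=\sup_H\operatorname{tr}\big[(H^\top A^{-1}H)^{1/2}\big].$$
Each term on the right is nonincreasing in $A$. For invertible $H$ it equals $\operatorname{tr}[(H^{-1}AH^{-\top})^{-1/2}]$, which is convex in $A$ because $t\mapsto t^{-1/2}$ is convex. Singular $H$ follow by continuity. Suprema and squares of nonnegative convex functions are convex. ∎

To prove Theorem 1(b), we let the adversary hide a comparator among finitely many points and steer the controller's posterior over them. Put $k'=\ell k$ and $\Gamma=\Gamma_{k'}$. We may assume that $\Gamma>0$ and that $0$ is interior to $\mathcal K$.

**Step 1: lifting to a simplex.** Choose $p_1,\dots,p_n\in\mathcal K$ whose convex hull contains $\frac34\mathcal K$ in its interior, and put $p_0=0$. Let $P$ be the matrix with columns $p_1,\dots,p_n$, which has rank $d$. Let
$$\mathcal S=\Big\{\mu\in\mathbb R_{\ge0}^n:\sum_i\mu_i\le1\Big\},\qquad\mu_0=1-\sum_{i\ge1}\mu_i.$$

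Let $\tilde V$ be the function $V_{k'}$ for the set $P^\top\mathcal G\subset\mathbb R^n$. Since $PA^{-1/2}Z$ has covariance $PA^{-1}P^\top$,
$$\tilde V(A)=V_{k'}\big((PA^{-1}P^\top)^{-1}\big).\tag{7}$$
Let $\mathcal F$ be the closure of $\{A\succ0:\tilde V(A)\le1\}$ among symmetric matrices. By Lemma 2 it is convex and stable under adding positive semidefinite matrices. Also $\tilde V(A+E)\le1$ for $A\in\mathcal F$ and $E\succ0$. Finally, $\operatorname{tr}A\ge\max_g\|P^\top g\|^2>0$ on $\mathcal F$.

**Step 2: a dual potential.**

**Lemma 4.** *There is $\Phi\in C(\mathcal S)\cap C^2(\operatorname{int}\mathcal S)$ that vanishes on $\partial\mathcal S$, has $\min\Phi\le-\Gamma^2/2$, and satisfies $\frac12\nabla^2\Phi(\mu)\notin\mathcal F$ at every interior point $\mu$.*

*Proof.* Any matrix outside $\mathcal F$ is strictly separated from it by a functional $\operatorname{tr}(\Sigma\,\cdot)$ that is bounded below on $\mathcal F$. Stability forces $\Sigma\succeq0$. Adding a small multiple of $I$ to $\Sigma$ preserves the separation and makes the infimum over $\mathcal F$ positive. Normalizing and passing to a countable subfamily gives
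$$\mathcal F=\bigcap_{i\ge1}\{A:\operatorname{tr}(\Sigma_iA)\ge1\},\qquad\Sigma_i\succ0.$$

We use the following case of the Evans–Krylov existence theorem (Gilbarg and Trudinger, 2001, Theorem 17.18). For a bounded convex domain $\Omega$ and constant matrices $\Sigma_1,\dots,\Sigma_m\succ0$, the problem
$$\min_{i\le m}\operatorname{tr}(\Sigma_i\nabla^2\Phi_m)=1\ \text{ in }\Omega,\qquad\Phi_m=0\ \text{ on }\partial\Omega$$
has a solution in $C^2(\Omega)\cap C(\overline\Omega)$.

Take $\Omega=\operatorname{int}\mathcal S$. The equation gives $\frac12\nabla^2\Phi_m\notin\mathcal F$. It also excludes interior maxima, so $\Phi_m\le0$. Suppose, for a contradiction, that $\Phi_m\ge-\Gamma^2/2$ for all $m$.

Take a weak-* subsequential limit in $L^\infty$ and mollify it. Away from the boundary, the Hessian of the result is a pointwise limit of averages of $\nabla^2\Phi_m$. It therefore satisfies every half-space constraint and lies in $\mathcal F$.

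Now dilate slightly about an interior point, scaling the values so that Hessians are unchanged. Then add a small multiple of $\sum_{i=0}^n\mu_i\ln\mu_i$. For any $\varepsilon>0$ this produces a function $\tilde\Psi$, continuous on $\mathcal S$ and smooth inside, with
$$\nabla^2\tilde\Psi\succ0,\qquad\tilde V(\nabla^2\tilde\Psi)\le1,\qquad\max_{\mathcal S}\tilde\Psi-\min_{\mathcal S}\tilde\Psi\le\Gamma^2/2+\varepsilon.$$

For $x\in\operatorname{int}(P\mathcal S)$ let $\Psi(x)=\min\{\tilde\Psi(\mu):\mu\in\mathcal S,\ P\mu=x\}$. The fiber meets $\operatorname{int}\mathcal S$, so the entropy term makes the minimizer interior. The minimizer solves $\nabla\tilde\Psi(\mu)=P^\top y$ and $P\mu=x$, with $y=\nabla\Psi(x)$. By the implicit function theorem, $\Psi$ is $C^2$ and
$$\nabla^2\Psi(x)=\big(P\,\nabla^2\tilde\Psi(\mu)^{-1}P^\top\big)^{-1}.$$
By (7), the function $x\mapsto\frac{16}9\Psi(\frac34x)$ is admissible for the budget $k'$. Its oscillation is at most $\frac89\Gamma^2+2\varepsilon$, which contradicts the definition of $\Gamma$ for small $\varepsilon$. ∎

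Let $M=-\min\Phi\ge\Gamma^2/2$. The set $\mathcal A=\{\Phi\le-M/2\}$ is a compact subset of $\operatorname{int}\mathcal S$.

**Step 3: hard distributions for one round.** Fix $\mu\in\mathcal A$. As $\mathcal F$ is closed, there is a nonsingular $B\succ\nabla^2\Phi(\mu)$ with $B/2\notin\mathcal F$. We claim that there is a bounded centered pair $(g,\zeta)\in\mathcal G\times\mathbb R^n$ such that, for every strategy and with $b=\mathbb E[\zeta\mid Y]$,
$$\mathbb E\langle P^\top g,\zeta\rangle\ge\tfrac18,\qquad\mathbb E\,b^\top Bb\le1+2\,\mathbb EN/k.\tag{8}$$

Suppose first that some $g_0\in\mathcal G$ and $z\in\mathbb R^n$ satisfy $\langle P^\top g_0,z\rangle\ge\frac12$ and $z^\top Bz\le1$. Then $(g,\zeta)=\pm(g_0,z)$ with a uniform sign works, because $b$ is a multiple of $z$ with coefficient in $[-1,1]$.

This case applies when $B$ has a negative eigenvalue, since $\{z:z^\top Bz<0\}$ is then a nonempty open symmetric cone. It also applies when $B\succ0$ and $\max_gg^\top PB^{-1}P^\top g\ge\frac14$.

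In the remaining case $B\succ0$ and $\tilde V(B)>\frac12$, so $w(B^{-1/2}P^\top\mathcal G)\ge\sqrt{k'}/2$. Apply Lemma 3 with $\Lambda=PB^{-1/2}$ and set $\zeta=B^{-1/2}\xi/\sqrt{k'}$. This proves the claim.

By compactness, finitely many such matrices and pairs suffice. That is, there is $r>0$ such that each $\mu\in\mathcal A$ can be assigned one of them, with $\nabla^2\Phi\preceq B$ on the ball of radius $r$ about $\mu$ and with that ball inside $\operatorname{int}\mathcal S$. Let $\pi_\mu$ be the law of the assigned pair.

**Step 4: the adversary.** Let $\epsilon=\sqrt{M/(6T)}$ and $\mu^1=\arg\min\Phi$. Draw a hidden index $i^*\in\{0,\dots,n\}$ with law $\mu^1$. Write $\zeta_0=-\sum_{i\ge1}\zeta_i$.

While $\mu^t\in\mathcal A$, the adversary draws $(g_t,\zeta)$ with density
$$1+\epsilon\,\zeta_{i^*}/\mu^t_{i^*}$$
relative to $\pi_{\mu^t}$ and plays $f_t=-\langle g_t,\cdot\rangle$. After the queries it sets
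$$\mu^{t+1}=\mu^t+\epsilon b_t,\qquad b_t=\mathbb E_{\pi_{\mu^t}}[\zeta\mid Y_t].$$
The vector $b_t$ is computed by conditioning on the gradients consistent with the queries and answers. It does not require the controller's private randomness.

Once $\mu^t$ leaves $\mathcal A$, it is frozen, and the adversary plays a fixed element of $\mathcal G$ with fresh random signs. For large $T$ all the densities are positive and $\epsilon\|b_t\|\le r$.

Fix the controller's random seed. We claim that $\mu^t$ is the posterior law of $i^*$ given the past queries and answers. If this holds at time $t$, the densities average to $1$, so $(g_t,\zeta)$ has conditional law $\pi_{\mu^t}$. Bayes' rule then gives the posterior $\mu^t+\epsilon b_t$, which completes the induction.

In particular, $g_t$ is conditionally centered, so $\mathbb Ef_t(x_t)=0$. When $\mu^t\in\mathcal A$, (8) gives
$$\mathbb E[\langle g_t,p_{i^*}\rangle\mid\text{past}]=\epsilon\,\mathbb E_{\pi_{\mu^t}}\langle P^\top g,\zeta\rangle\ge\epsilon/8.$$
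Rounds after the exit from $\mathcal A$ contribute zero.

It remains to show that an exit is unlikely. The vectors $b_t$ are conditionally centered. Taylor's theorem, (8) and the budget give
$$\mathbb E[\Phi(\mu^{T+1})+M]\le\frac{\epsilon^2}2\,\mathbb E\sum_{t=1}^T(1+2N_t/k)\le\frac32\epsilon^2T=\frac M4.$$
An exit makes the nonnegative variable $\Phi(\mu^{T+1})+M$ exceed $M/2$, so it has probability at most $1/2$. The expected regret against $p_{i^*}$ is therefore at least
$$\epsilon T/16\ge\Gamma\sqrt T/56.$$
Average over the seed and fix a value of $i^*$ that attains this bound. This gives one adversary and one fixed comparator, as Definition 1 requires. ∎

### B.5 Proof of Theorem 2(b)

**Lemma 5.** *Let $(g,\xi)\in\mathcal G\times\mathbb R^d$ be centered, with law $\pi$, $\|\xi\|\le\sqrt d$ and $\mathbb E\langle g,\xi\rangle\ge h>0$. Suppose that every strategy satisfies $\mathbb E\|\mathbb E[\xi\mid Y]\|^2\le\alpha\,\mathbb EN+\beta$. If $\mathcal I:=(\alpha k+\beta)T\ge d^3$, then on the unit ball every algorithm has regret at least $hT/(32\sqrt{\mathcal I})$ for some i.i.d. linear costs.*

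*Proof.* Take a singular value decomposition $\mathbb E[g\xi^\top]=\sum_ih_iu_iv_i^\top$, so that $\sum_ih_i\ge h$. Keep only the indices with $h_i\ge\sum_jh_j/(2d)$. Their singular values have sum $H\ge h/2$.

For independent uniform signs $\sigma_i$ set
$$\delta_i^2=\frac H{64\,\mathcal I\,h_i},\qquad\theta=\sum_i\sigma_i\delta_iv_i.$$
Then $\langle\theta,\xi\rangle^2\le d^3/(32\mathcal I)\le1/4$. Draw the pairs independently from $(1+\langle\theta,\xi\rangle)\pi$, and let $f_t=\langle g_t,\cdot\rangle$. The mean gradient is $m=\sum_i\sigma_i\delta_ih_iu_i$, and $\|m\|=H/(8\sqrt{\mathcal I})$.

Fix the controller's seed. Given the past, the answers of round $t$ have density $1+\langle\theta,b_t\rangle$ relative to their law under $\pi$, where $b_t=\mathbb E_\pi[\xi\mid Y_t]$. Define
$$n_i=\mathbb E\sum_t\mathbb E_\pi[\langle v_i,b_t\rangle^2\mid\text{past}].$$
The densities are at least $1/2$, so the budget gives $\sum_in_i\le2\mathcal I$.

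Compare the laws of the transcript under $\sigma$ and under $\sigma$ with its $i$th sign flipped. The chain rule and $\mathrm{KL}\le\chi^2$ bound their divergence, averaged over $\sigma$, by $8\delta_i^2n_i$. For any densities $p$ and $q$,
$$\frac12\int\frac{(p-q)^2}{p+q}\le\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\,\|\,q).$$
Hence the conditional mean of $\sigma_i$, given the transcript and the other signs, has second moment at most $8\delta_i^2n_i$. Applying Cauchy–Schwarz twice,
$$|\mathbb E\langle m,x_t\rangle|\le\sum_i\delta_i^2h_i\sqrt{8n_i\,\mathbb E\langle u_i,x_t\rangle^2}\le\frac H{64\mathcal I}\sqrt{16\mathcal I}=\frac{\|m\|}2.$$
The comparator $-m/\|m\|$ therefore gains at least $\|m\|/2$ per round on average over $\sigma$. ∎

Lemma 3 with $\Lambda=I$ and Lemma 5 give regret at least $cw\sqrt{T/(\ell k)}$. Independent random signs times a longest vector of $\mathcal G$ give regret at least $L\sqrt{T/2}$, even with full information. The larger of the two bounds proves Theorem 2(b). ∎

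### B.6 Proof of Theorem 3

**(a)** Let $m=\lfloor(k-1)/2\rfloor$. Take $2m$ rounded measurements $y_i$ of $g=g_t$, with guess $0$ and spacing $\Delta=w/\sqrt m$. This needs $2m+1$ batched evaluations.

Let $\mathbf M$ have rows $a_1,\dots,a_m$, and let $v\in\operatorname{conv}\mathcal G$ be a least squares fit to $y_1,\dots,y_m$. Each rounding error is at most $\Delta$, so $\|\mathbf M(v-g)\|\le2w$.

The matrix deviation inequality (Liaw et al., 2017) states that, for a bounded symmetric set $S$,
$$\mathbb E\sup_{u\in S}\big|\|\mathbf Mu\|-\sqrt m\|u\|\big|^2\le Cw(S)^2.$$
Taking $S=2\operatorname{conv}\mathcal G$ gives $\mathbb E\|v-g\|^2\le Cw^2/m$. The estimator
$$\hat g=v+\frac1m\sum_{i=m+1}^{2m}(y_i-\langle a_i,v\rangle)a_i$$
is unbiased, and its variance is at most
$$\frac{(d+2)\,\mathbb E\|v-g\|^2+d\Delta^2/4}m\le\frac{Cw^2d}{k^2}.$$
Projected gradient descent and the coupling in Appendix B.2 give the claim.

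**(b)** Let $q=\lceil(k+1)\ln(5d)\rceil$. Take a field of size $2^r\in[d,2d)$ with distinct elements $t_1,\dots,t_d$. For a uniformly random polynomial $\psi$ of degree less than $2q$, put $\xi_i=(-1)^{\operatorname{Tr}\psi(t_i)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

These signs are $2q$-wise independent. The law of $\xi$ is symmetric and has at most $(2d)^{2q}$ atoms. Let $\mathcal G$ be the convex hull of the values of $\xi/\sqrt d$. It spans $\mathbb R^d$ and has $L=1$ and $w^2\le4q\ln(2d)$.

Define $g$ as in the last case of Lemma 3, with $\phi(\xi)=\xi/\sqrt d$. Then $\mathbb E\langle g,\xi\rangle=\sqrt d/2$, and (6) holds with $N\le k$. With probability at least $1-1/d$ we have $d\mathbb P_Y/d\mathbb Q\ge1/d$. On that event, the posterior of $\xi$ has density at most $(5d)^{k+1}\le e^q$ relative to its prior. For a unit vector $u$, Jensen's and Khintchine's inequalities then give
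$$\langle u,\mathbb E[\xi\mid Y]\rangle^{2q}\le e^q\,\mathbb E\langle u,\xi\rangle^{2q}\le(2eq)^q.$$
Off that event we use $\|\xi\|^2=d$. Hence $\mathbb E\|\mathbb E[\xi\mid Y]\|^2\le2eq+1\le7q$. Lemma 5 with $\alpha=0$ and $\beta=7q$ gives regret at least $c\sqrt{Td/q}$. ∎
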